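\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{Tm}{Theorem}[section]
\newtheorem{Df}[Tm]{Definition}
\newtheorem{Lm}[Tm]{Lemma}
\newtheorem{exam}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathcal W}
\newcommand{\Pt}{P^{\mathsf t}}
\newcommand{\eop}{\hfill$\Box$\medskip}

\title{Bases for time-space signals in reproducing kernel subspaces of mixed Lebesgue spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:} Reproducing kernel subspaces of $L^{p,q}(\R^{d+1})$ model signals that vary in time and space, and they are known to have frames. We ask whether they have bases. Let $V^{p,q}$ be the range of an idempotent integral operator whose kernel satisfies the iterated Schur condition and the continuity condition of Jiang and Sun. First, with no further assumption, we show for $1<p,q<\infty$ that $V^{p,q}$ is finite dimensional or isomorphic to one of six mixed-norm sequence spaces. In particular, it has an unconditional basis. Next, if the off-diagonal tails of the kernel tend to zero in the iterated Schur norm, however slowly, we construct one family that is an $\ell^{p,q}$-stable basis for all $1\le p,q\le\infty$. Finally, we show that the tail condition cannot be dropped: for a suitable kernel, $V^{1,1}$, $V^{2,1}$ and $V^{2,2}$ have no common unconditional basis.

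\medskip
\noindent\textbf{Keywords:} time-space signals; reproducing kernel subspace; mixed Lebesgue space; unconditional basis; complemented subspace

\medskip
\noindent\textbf{MR Subject Classification:} 46E22, 46B15, 46B03, 94A20.

\section{Introduction}

A signal that depends on time and position often has different integrability in the two variables. The mixed Lebesgue spaces of Benedek and Panzone \cite{bp} are designed for this situation. For $1\le p,q\le\infty$, the space $L^{p,q}(\R^{d+1})$ of functions on $\R\times\R^d$ has the norm
\[
\|f\|_{p,q}=\|N_qf\|_{L^p(\R)},\qquad N_qf(x)=\|f(x,\cdot)\|_{L^q(\R^d)} .
\]
If $\Lambda$ is a subset of a product of two countable sets, the same formula with counting measures defines $\ell^{p,q}(\Lambda)$. We call the first coordinate the \emph{time}. The points of $\Lambda$ with a given time form a \emph{fibre}. Scalars are complex, $\langle f,g\rangle$ is the bilinear pairing, and $p'$ is the exponent conjugate to $p$.

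Sampling theory needs a model for the signals. In a shift-invariant space with a stable generator, and in the spaces with finite rate of innovation of \cite{s06}, a signal is described by a sequence of coefficients. Nashed and Sun \cite{ns} introduced a wider model, the range of an idempotent integral operator on $L^p$. Jiang and Sun \cite{js} carried it over to $L^{p,q}$, constructed dual pairs of frames, and reconstructed signals from time encoding machines. Related work on frames, random sampling and kernel classes in mixed norms is in \cite{gps,hv,jl}.

The frames of \cite{js,ns} are in general redundant. It is natural to ask whether the signals have a stable description by \emph{free and unique} coefficients. In the Hilbert space setting, frames and Riesz sequences of kernel functions can have density arbitrarily close to the critical one; see \cite{bv} and its references. However, there are topological obstructions to bases of uniformly localized functions \cite{lt,mppt}. Bases are known in special cases, such as Wilson bases for modulation spaces \cite{fgw}. The question is also one about complemented subspaces of $\ell^p(\ell^q)$. These were classified by Pe\l czy\'nski \cite{pe} for $p=q$ and by Odell \cite{od} for $q=2$. We know of no classification for general $p$ and $q$.

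In this paper, we prove three results for the spaces $V^{p,q}$ of \cite{js}.
\begin{itemize}
\item Under exactly the hypotheses of \cite{js}, and for $1<p,q<\infty$, the space $V^{p,q}$ is finite dimensional or isomorphic to one of
\[
\ell^q,\quad \ell^p,\quad \ell^q\oplus\ell^p,\quad Z,\quad \ell^q\oplus Z,\quad \ell^p(\ell^q),
\qquad\text{where } Z=\Big(\bigoplus_{n,k\ge1}\ell^q_n\Big)_{\ell^p}.
\]
The same entry of this list serves for all these exponents, although the isomorphism may depend on them (Theorem \ref{T1}).
\item If the tails of the kernel also tend to zero in the sense of \eqref{tail}, then one basis works for all $1\le p,q\le\infty$ (Theorem \ref{T2}). Its elements need not be concentrated near single points, which is how it avoids the obstructions just mentioned.
\item Without \eqref{tail}, there need not be an unconditional basis common to $V^{1,1}$, $V^{2,1}$ and $V^{2,2}$ (Theorem \ref{T3}).
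\end{itemize}
We do not decide whether the first result extends to all exponents $1\le p,q\le\infty$.

The proofs use the decomposition method of \cite{pe} and standard gliding hump arguments. The use of sparse sets of kernel functions in Section 4 goes back at least to \cite{fg}. The main new step is Lemma \ref{Lmain}, a dichotomy in the spirit of Kadec and Pe\l czy\'nski \cite{kp} for kernels with no decay at all. Its Gaussian part was suggested by the bounds for $L^p$-improving measures in \cite{ghr}.

The paper is arranged as follows. Section 2 describes the spaces and replaces them by ranges of idempotent matrices. Section 3 contains the classification. Section 4 treats bases that are common to different exponents.

\section{Reproducing kernel subspaces and idempotent matrices}

For a kernel $K_0$ in two variables, let $\|K_0\|_{\W^0}$ be its Schur norm, the larger of $\sup_a\|K_0(a,\cdot)\|_1$ and $\sup_b\|K_0(\cdot,b)\|_1$. Suprema here are essential. For a kernel $K$ on $\R^{d+1}\times\R^{d+1}$, let $K(x,s)$ denote the spatial kernel $K(x,\cdot\,;s,\cdot)$, and put
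\[
\omega_\delta(K)(z,w)=\sup_{|z'|,|w'|\le\delta}|K(z+z',w+w')-K(z,w)| .
\]
The hypotheses of \cite{js} are
\begin{equation}\label{schur}
\|K\|_\W:=\big\|\,\|K(x,s)\|_{\W^0}\big\|_{\W^0_{x,s}}<\infty
\end{equation}
and
\begin{equation}\label{cont}
\lim_{\delta\to0}\|\omega_\delta(K)\|_\W=0 .
\end{equation}
We identify operators with their kernels. The norm $\|\cdot\|_\W$ is submultiplicative, and it dominates the operator norm on every $L^{p,q}$ \cite[Section 2]{js}. From now on $K$ is the kernel of an idempotent operator $T$, and
\[
V^{p,q}=TL^{p,q}(\R^{d+1}).
\]
In Theorem \ref{T2} we also assume
\begin{equation}\label{tail}
\lim_{R\to\infty}\big\|K(z,w)1_{\{|z-w|>R\}}\big\|_\W=0 .
\end{equation}

With counting measures, \eqref{schur} and \eqref{tail} make sense for matrices. For a matrix $A$ we have
\begin{equation}\label{dom}
|Af|\le|A||f|,\qquad N_q(Af)(x)\le\sum_s\|A(x,s)\|_{\W^0}N_qf(s).
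\end{equation}

\begin{Lm}\label{Ldisc}
(i) Suppose that $K$ satisfies \eqref{schur} and \eqref{cont}. There are an idempotent matrix $P$ on $\Z\times\Z^d$ with $\|P\|_\W<\infty$ and one operator that maps $P\ell^{p,q}$ isomorphically onto $V^{p,q}$ for all $1\le p,q\le\infty$, with uniform bounds.

If $K$ satisfies \eqref{tail}, so does $P$. If $T$ commutes with integer translations, then $P$ is periodic. If $T$ is self-adjoint, then so is $P$, and the isomorphism is isometric for $p=q=2$.

(ii) Conversely, for every idempotent matrix $P$ with $\|P\|_\W<\infty$ there is a smooth kernel satisfying \eqref{schur} and \eqref{cont} such that one operator maps $P\ell^{p,q}$ isomorphically onto $V^{p,q}$ for all $p,q$.
\end{Lm}
\textbf{Proof} (i) Let $Jc$ be the function equal to $\delta^{-(d+1)/2}c(k)$ on the cube $\delta(k+[0,1)^{d+1})$. Then $JJ^*$ averages over these cubes, so the kernel of $JJ^*T-T$ is bounded by $\omega_{\sqrt{d+1}\delta}(K)$. Choose the integer $1/\delta$ so large that $D=TJJ^*T-T$ satisfies $\|D\|_\W<1$. Put
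\[
H=T+\sum_{k\ge1}\binom{-1/2}{k}D^k .
\]
Then $H=TH=HT$ and $HJJ^*H=T$. Hence $P=J^*H^2J$ is idempotent, and $HJ$ maps $P\ell^{p,q}$ onto $V^{p,q}$ with inverse $J^*H$. Integration over the cubes gives $\|P\|_\W\le\|H^2\|_\W$.

The kernels that satisfy \eqref{tail} are the norm limits of kernels of finite range. They form a closed subalgebra, which is preserved by multiplication with $JJ^*$. The remaining assertions follow from this and from the formulas for $H$ and $P$.

(ii) Relabel the indices so that $P$ acts on a subset of $\Z\times\Z^d$. Take a real $\varphi\in C_c^\infty((0,1)^{d+1})$ with $\int\varphi^2=1$, and let $K(z,w)=\sum_{k,l}P(k,l)\varphi(z-k)\varphi(w-l)$. Then \eqref{schur} holds and $\|\omega_\delta(K)\|_\W=O(\delta)$. The isomorphism is $c\mapsto\sum_kc(k)\varphi(\cdot-k)$. \eop

\begin{Df}
Let $\Lambda_s$ consist of one infinite fibre, $\Lambda_t$ of infinitely many one-point fibres, and $\Lambda_f$ of infinitely many fibres of each finite size. A \emph{model set} is a finite set or one of
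\[
\Lambda_s,\quad\Lambda_t,\quad\Lambda_s\sqcup\Lambda_t,\quad\Lambda_f,\quad\Lambda_s\sqcup\Lambda_f,\quad\N\times\N .
\]
In a disjoint union the two parts use different times.
\end{Df}

The six infinite model sets give the six spaces listed in the introduction. All of them occur, by Lemma \ref{Ldisc}(ii) with $P$ an identity matrix.

We write $Y\preceq Y'$ if the Banach space $Y$ is isomorphic to a complemented subspace of $Y'$. We shall use the following classical facts.

\begin{Lm}\label{Lclass}
(i) \cite{pe} For $1\le p<\infty$, an infinite dimensional complemented subspace of $\ell^p$ is isomorphic to $\ell^p$. If $Y\cong\ell^p(Y)$, then $V\preceq Y$ implies $V\oplus Y\cong Y$, and $Y\preceq V$ implies $V\oplus Y\cong V$.

(ii) \cite{ew} Suppose that $Y_1$ and $Y_2$ have no isomorphic infinite dimensional subspaces. If $V\preceq Y_1\oplus Y_2$, then $V\cong V_1\oplus V_2$ with $V_i\preceq Y_i$.

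(iii) \cite{pr} For $1<q<\infty$, every $k$-dimensional subspace of $\ell^q$ lies in the range of a projection of norm at most $2$ whose rank is bounded in terms of $k$ and $q$.

(iv) \cite{lp} Every normalized unconditional basis of a space isomorphic to $\ell^1$ is equivalent to the unit vector basis of $\ell^1$.
\end{Lm}

\section{Basis property}

In this section, we determine the isomorphism type of $V^{p,q}$.

\begin{Tm}\label{T1}
Suppose that $K$ satisfies \eqref{schur} and \eqref{cont}. There is a model set $\Lambda$, depending only on $K$, such that
\[
V^{p,q}\cong\ell^{p,q}(\Lambda)\qquad\text{for all }1<p,q<\infty .
\]
Thus for each such pair $(p,q)$ there are $\phi_\lambda\in V^{p,q}$ such that every $f\in V^{p,q}$ has a unique unconditionally convergent expansion $f=\sum_{\lambda\in\Lambda}c(\lambda)\phi_\lambda$, and $\|f\|_{p,q}$ is equivalent to $\|c\|_{p,q}$.
\end{Tm}

By Lemma \ref{Ldisc} and a relabelling of times and positions, it suffices to treat $V=P\ell^{p,q}$, where $P\ne0$ is an idempotent matrix on $\N\times\N$. Put $M=\|P\|_\W\ge1$, and let $\Pt$ be the transpose of $P$. We write $1_S$ for the restriction to a set $S$ of points or of times, and $\chi_m$ for the restriction to times greater than $m$. By \eqref{schur}, for every $m$,
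\begin{equation}\label{far}
\|(I-\chi_m)P\chi_k\|_\W+\|\chi_kP(I-\chi_m)\|_\W\to0\qquad(k\to\infty).
\end{equation}
We also note the following consequence of the Neumann series:
\begin{equation}\label{neu}
\text{if $P'$ factors through $Y$ and $\|P-P'\|<1/M$, then $V\preceq Y$.}
\end{equation}
Indeed, $PP'$ is then invertible on $V$.

The type of $V$ will be read from four numbers. With operator norms on $\ell^{p,q}$, let
\[
\kappa_1=\inf_m\|P\chi_m\|,\qquad \kappa_2=\inf_S\|P(I-1_S)\|,\qquad \kappa_3=\inf_{S'}\|P(I-1_{S'})\|.
\]
Here $S$ runs over the sets with no infinite fibre, and $S'$ over the sets with finitely many infinite fibres. Let $\kappa_4=\inf_{m,n}\alpha_{m,n}$, where
\[
\alpha_{m,n}=\sup\frac1n\Big|\sum_{k=1}^n\langle Pf_k,g_k\rangle\Big| .
\]
The supremum is over pairwise disjoint finite sets $A_1,\dots,A_n\subset(m,\infty)\times\N$ and vectors $f_k,g_k$ supported in $A_k$ such that
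\begin{equation}\label{prof}
\Big\|\sup_kN_qf_k\Big\|_p\le1,\qquad\Big\|\sup_kN_{q'}g_k\Big\|_{p'}\le1 .
\end{equation}

Whether $\kappa_i$ vanishes does not depend on $(p,q)\in(1,\infty)^2$. To see this, fix $m$, $S$, $S'$ or the sets $A_k$. The corresponding quantity is the norm of a fixed bilinear form on mixed-norm spaces. It is at most $M$ for all exponents, and it is log-convex in $(1/p,1/q)$ by the Riesz--Thorin theorem of \cite{bp}. So if it is arbitrarily small at one interior point, it is arbitrarily small at every other.

\begin{Lm}\label{Leasy}
Let $1<p,q<\infty$.
\begin{enumerate}
\item[(i)] If $\kappa_1>0$, then $\ell^p\preceq V$. If $\kappa_1=0$, then $V\preceq\ell^q$.
\item[(ii)] If $\kappa_2>0$, then $\ell^q\preceq V$. If $\kappa_2=0$, then $V\preceq Z$.
\item[(iii)] If $\kappa_3>0$, then $\ell^p(\ell^q)\preceq V$. If $\kappa_3=0$, then $V\preceq\ell^q\oplus Z$.
\item[(iv)] If $\kappa_4>0$, then $Z\preceq V$.
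\end{enumerate}
\end{Lm}
\textbf{Proof} The statements for $\kappa_i=0$ follow from \eqref{neu}. For the others, say that $Y$ \emph{factors over} a finite set $E$ of times with constant $C$ if $I_Y=BPA$ for operators with $A=1_EA$ and $\|A\|,\|B\|\le C$. This implies $Y\preceq V$. We make two observations.

(a) Suppose that, for every $j$ and $m$, the space $Y_j$ factors over a subset of $(m,\infty)$, always with the same constant $C$. Then $(\bigoplus Y_j)_{\ell^p}\preceq V$.

Indeed, by \eqref{far} we can successively choose factorizations $A_j,B_j$ over sets $E_j$, and disjoint intervals $E_j'\supset E_j$, such that $\|(I-1_{E_j'})P1_{E_j}\|<2^{-j-1}C^{-2}$. The operators $A(y_j)=\sum_jA_jy_j$ and $Bf=(B_j1_{E_j'}f)_j$ have norm at most $C$, and $\|BPA-I\|\le3/4$.

(b) Suppose that $(f_k)$ and $(g_k)$ are two disjointly supported sequences of the same length $n\le\infty$ that satisfy \eqref{prof}, and that the $f_k$ live at times in $E$. Put $H_{kl}=\langle Pf_l,g_k\rangle$. If $|H_{kk}|\ge c$ and $\sum_{k\ne l}|H_{kl}|\le c/2$, then $\ell^q_n$ factors over $E$ with constant $\max(1,2/c)$.

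Indeed, $e_l\mapsto f_l$ and $f\mapsto(\langle f,g_k\rangle)_k$ are contractions, and $\|H^{-1}\|\le2/c$ on $\ell^q_n$.

Part (i) follows from (a) with $Y_j=\mathbb C$.

For a finite set $E$ of times, put $\beta(E)=\lim_k\|P1_{E\times(k,\infty)}\|$, and suppose that $\beta=\beta(E)>0$. There are disjointly supported unit vectors $f_k$, living at times in $E$, with $\|Pf_k\|>\beta/2$. By \eqref{far}, there is a finite set $E'$ with $\|1_{E'}Pf_k\|>\beta/3$ for all $k$. The sequence $Pf_k$ is weakly null. After passing to a subsequence, we thus find disjointly supported unit vectors $g_k\in\ell^{p',q'}$, living at times in $E'$, with
\[
|\langle Pf_k,g_k\rangle|\ge\beta/4,\qquad\sum_{k\ne l}|\langle Pf_l,g_k\rangle|\le\beta/8 .
\]
Since $E$ and $E'$ are finite, we may assume that $N_qf_k$ and $N_{q'}g_k$ converge, and hence that $f_k/2$ and $g_k/2$ satisfy \eqref{prof}. By (b), $\ell^q$ factors over $E$ with constant $\max(1,32/\beta)$.

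If $\beta(\{x\})=0$ for every $x$, choose $k_x$ with $\|P1_{\{x\}\times(k_x,\infty)}\|<2^{-x}\varepsilon$. This gives $\kappa_2=0$, and (ii) follows.

Let $\kappa_3>0$. By (a), it suffices to find for each $m$ a finite $E\subset(m,\infty)$ with $\beta(E)\ge\kappa_3/5$. Suppose there is none. By \eqref{far}, divide the times into consecutive finite intervals $I_0=[1,m],I_1,I_2,\dots$ so that the part of $P$ outside the three central block diagonals has norm less than $\kappa_3/5$. For $j\ge1$ choose $k_j$ with $\|P1_{I_j\times(k_j,\infty)}\|<\kappa_3/5$, and let $S'$ be the complement of $\bigcup_{j\ge1}I_j\times(k_j,\infty)$. Each block diagonal of $P(I-1_{S'})$ has norm at most $\kappa_3/5$. Hence $\|P(I-1_{S'})\|\le4\kappa_3/5$, a contradiction. This proves (iii).

Let $c=\kappa_4/4>0$. For all $m$ and $n$ there are $f_k,g_k$ as in the definition of $\alpha_{m,n}$ with $\sum_k|H_{kk}|\ge2cn$. As $|H_{kk}|\le M$, at least $cn/M$ indices satisfy $|H_{kk}|\ge c$. Moreover,
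\[
\sum_{k,l}|H_{kl}|\le\Big\langle|P|\sum_l|f_l|,\sum_k|g_k|\Big\rangle\le Mn^{1/q}n^{1/q'}=Mn .
\]
For a random choice of $j$ of these indices, the expected off-diagonal sum is therefore $O(j^2/n)$. Taking $n$ large and using (b), we see that every $\ell^q_j$ factors over a subset of $(m,\infty)$ with a uniform constant. Now (a) gives (iv). \eop

The remaining implication is the substantial one.

\begin{Lm}\label{Lmain}
Let $1<p,q<\infty$. If $\kappa_4=0$, then $V\preceq\ell^q\oplus\ell^p$.
\end{Lm}

The number $\kappa_4$ is unchanged when $(P,p,q)$ is replaced by $(\Pt,p',q')$, and $V^*\cong\Pt\ell^{p',q'}$. So in proving Lemma \ref{Lmain} we may assume that $1<q\le2$. We first work with the time exponent $2$.

For a finite family $F=(f_i)$ in $\ell^{2,q}$, put
\[
\|F\|_{[r]}=\Big\|\Big(\sum_i(N_qf_i)^r\Big)^{1/r}\Big\|_2,\qquad
\|F\|_{(r)}=\Big\|\Big(\sum_i|f_i|^r\Big)^{1/r}\Big\|_{2,q},
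\]
and $\|F\|_w=\|w\|_2$, where
\[
w(x)=\sup_{\sum|a_i|^2\le1}\Big\|\sum_ia_if_i(x)\Big\|_q
=\sup_{\|g\|_{q'}\le1}\Big(\sum_i|\langle f_i(x),g\rangle|^2\Big)^{1/2}.
\]
Here $f_i(x)=f_i(x,\cdot)$. For families $G$ in $\ell^{2,q'}$ we use the same notation with $q'$ in place of $q$. For random vectors, the sums over $i$ in the first two norms are replaced by expectations. By \eqref{dom}, a matrix $A$ acts with norm at most $\|A\|_\W$ for each of these norms. Since $q\le2$, Minkowski's inequality gives $\|F\|_w\le\|F\|_{[2]}\le\|F\|_{(2)}$.

To prove Lemma \ref{Lmain}, we need two inequalities.

\begin{Lm}\label{Lpois}
Let $\kappa_4=0$ and $1<q,r\le2$. There is $C_r>0$ such that, for every $\varepsilon>0$ and all large $m$,
\begin{equation}\label{star}
\|\Pt\chi_mG\|_{[r]}\le C_r\|G\|_{(r)}+\varepsilon\|G\|_{[r]}
\end{equation}
for all finite families $G$ in $\ell^{2,q'}$.
\end{Lm}
\textbf{Proof} By \eqref{far}, it suffices to find $C$ and $m_0$ such that
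\[
\|G\|_{[r]}\le C\big(\|G\|_{(r)}+\|(I-\chi_{m_0})G\|_{[r]}\big)\qquad\text{whenever }\Pt G=G .
\]
Suppose that there are none. Fix $m,n$, and let $\eta>0$. Truncating and normalizing a violating family, we get a finitely supported family $G=\chi_mG=(g_i)$ with
\[
\|G\|_{[r]}=1,\qquad\|\Pt G-G\|_{[r]}\le\tfrac12,\qquad\|G\|_{(r)}\le\eta .
\]
We shall bound $\alpha_{m,n}$ from below at the exponents $(2,q)$. The $g_i$ may be distributed very differently in time, and we use random sums to equalize them.

\emph{Step 1: normalization.} Put $u=(\sum_i(N_{q'}g_i)^r)^{1/r}$, so that $\|u\|_2=1$. We consider only times with $u>0$. The numbers $\pi_i=(N_{q'}g_i/u)^r$ sum to $1$ at each time. Write $g_i=u\pi_i^{1/r}b_i$ with $\|b_i(x)\|_{q'}=1$. Let $a_i(x)$ be the unit vector of $\ell^q$ with $\langle a_i(x),b_i(x)\rangle=1$, so that $|a_i|=|b_i|^{q'-1}$. Where $\pi_i=0$, set $a_i=b_i=0$. The family $f_i=u\pi_i^{1/r'}a_i$ satisfies $\|(f_i)\|_{[r']}=1$ and $\sum_i\langle f_i,g_i\rangle=1$. Hence
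\begin{equation}\label{half}
\operatorname{Re}\sum_i\langle Pf_i,g_i\rangle\ge\tfrac12 .
\end{equation}

\emph{Step 2: random sums.} Let $L=4r'M+4$. Take a Poisson process of points $(i,\beta)$, $\beta>0$, whose intensity is counting measure times Lebesgue measure. Give each point an independent random sign. Call $(i,\beta)$ \emph{active} at time $x$ if $e^{-L}\pi_i(x)<\beta\le\pi_i(x)$. The number $\nu(x)$ of active points is a Poisson variable with mean at most $1$. Summing over the points active at $x$, with their signs, define
\[
\xi(x)=\sum\pm\Big(\frac{\pi_i(x)}\beta\Big)^{1/r'}a_i(x),\quad
\zeta(x)=\sum\pm\Big(\frac{\pi_i(x)}\beta\Big)^{1/r}b_i(x),\quad
h(x)=\sum|b_i(x)| .
\]
Since $q'-1\ge1$,
\begin{equation}\label{bounds}
|\xi|\le e^Lh^{q'-1},\quad|\zeta|\le e^Lh,\quad N_{q'}h\le\nu,\quad N_q\xi\le e^L\nu,\quad N_{q'}\zeta\le e^L\nu .
\end{equation}
In $\E\langle P(x,s)\xi(s),\zeta(x)\rangle$ the signs remove the terms from distinct points. Integration in $\beta$ shows that this expectation equals
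\[
\sum_i\pi_i(s)^{1/r'}\pi_i(x)^{1/r}\Big(L-\Big|\log\frac{\pi_i(s)}{\pi_i(x)}\Big|\Big)_+\langle P(x,s)a_i(s),b_i(x)\rangle .
\]
For $a,b>0$ we have $a^{1/r'}b^{1/r}|\log(a/b)|\le r'(a+b)$. So replacing the bracket by $L$ changes the sum by at most $2r'\|P(x,s)\|_{\W^0}$. With \eqref{half}, this yields
\begin{equation}\label{two}
\operatorname{Re}\E\langle P(u\xi),u\zeta\rangle\ge L/2-2r'M=2 .
\end{equation}
Also $\E h\le\sum_i\pi_i|b_i|\le(\sum_i\pi_i|b_i|^r)^{1/r}$, and hence $\|u\,\E h\|_{2,q'}\le\|G\|_{(r)}\le\eta$.

\emph{Step 3: disjoint supports.} Take $n$ independent copies $(\xi_k,\zeta_k,h_k,\nu_k)$. Let $B_k$ be the set of points where $h_k>0$ and $h_k>h_l$ for all $l\ne k$. These sets are finite and disjoint. Outside $B_k$ we have $h_k^{q'}\le\sum_{l\ne k}h_k^{q'-1}h_l$. By independence, H\"older's inequality and \eqref{bounds},
\[
\E\sum_xu(x)^2N_{q'}(1_{B_k^c}h_k)(x)^{q'}
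\le n\sum_xu(x)^2\,\E\big[\nu(x)^{q'-1}\big]\,N_{q'}(\E h)(x)\le Cn\eta,
\]
where $C$ depends only on $q$. Regard $u^2$ as a probability distribution on the times. By \eqref{bounds}, the variables $N_q(1_{B_k^c}\xi_k)$ and $N_{q'}(1_{B_k^c}\zeta_k)$ tend to zero in probability as $\eta\to0$, and their fourth moments are bounded. So they tend to zero in mean square.

Let $A_k$ be obtained from $B_k$ by removing the times at which $\nu_k>D$. This changes $u1_{B_k}\xi_k$ and $u1_{B_k}\zeta_k$ in mean square by at most $\sup_xe^{2L}\E[\nu(x)^21_{\{\nu(x)>D\}}]$. Choose $D$ large, depending only on $L$ and $M$, and then choose $\eta$ small. By \eqref{two},
\[
\operatorname{Re}\E\,\frac1n\sum_{k=1}^n\langle P(u1_{A_k}\xi_k),u1_{A_k}\zeta_k\rangle\ge1 .
\]
After division by $e^LD$, these vectors satisfy \eqref{prof} with $p=2$. A suitable outcome therefore gives $\alpha_{m,n}\ge(e^LD)^{-2}$. This holds for all $m$ and $n$, which contradicts $\kappa_4=0$. \eop

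By homogeneity and approximation, \eqref{star} also holds for random vectors $G$ that are dominated by a fixed element of $\ell^{2,q'}$.

\begin{Lm}\label{Lgauss}
Let $\kappa_4=0$ and $1<q\le2$. There are $C$ and $m_0$ such that
\[
\|F\|_{(2)}\le C\|F\|_w+2\|(I-\chi_{m_0})F\|_{(2)}
\]
for every finite family $F$ in $\ell^{2,q}$ with $PF=F$.
\end{Lm}
\textbf{Proof} Put $\theta=1/(4M)$, and define $r\in(1,2)$ by $1/r'=\theta^2/2$. Put $\rho=8C_r$ and $\delta=e^{-\rho^2}$. Choose $m_0$ so that \eqref{star} holds with $m=m_0$ and $\varepsilon=C_r\delta^{1/r}$.

Let $\gamma_i$ be independent standard complex Gaussian variables, so that $|\gamma_i|>\rho$ with probability $\delta$. Put $f=\sum_i\gamma_if_i$ and $\sigma=(\sum_i|f_i|^2)^{1/2}$. At each point, $f$ has the distribution of $\sigma\gamma_1$. Choose $h=\chi_{m_0}h\ge0$ with $\|h\|_{2,q'}\le1$ and $\langle\sigma,h\rangle=\|\chi_{m_0}\sigma\|_{2,q}$. Define
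\[
G=h\,\overline{\operatorname{sgn}f}\,1_{\{|f|>\rho\sigma\}},\qquad f^\flat=(|f|-\theta\rho\sigma)_+ .
\]
Then $\E|G|\le\delta h$, $\|G\|_{(r)}\le\delta^{1/r}$ and $\|G\|_{[r]}\le1$. Using $Pf=f$, the inequality $|f|\le\theta\rho\sigma+f^\flat$, and \eqref{star}, we obtain
\begin{align}\label{gau}
\rho\delta\|\chi_{m_0}\sigma\|_{2,q}\le\E\langle f,G\rangle=\E\langle f,\Pt G\rangle
&\le\theta\rho\delta\langle\sigma,|\Pt|h\rangle+\|f^\flat\|_{[r']}\|\Pt G\|_{[r]}\nonumber\\
&\le\tfrac14\rho\delta\|\sigma\|_{2,q}+2C_r\delta^{1/r}\|f^\flat\|_{[r']} .
\end{align}
Since $\E(|\gamma_1|-a)_+^2\le e^{-a^2}$ and $q\le2$,
\[
\E N_qf^\flat(x)\le e^{-\theta^2\rho^2/2}N_q\sigma(x)=\delta^{1/r'}N_q\sigma(x).
\]
Moreover, $N_qf^\flat(x)$ is a Lipschitz function of $(\gamma_i)$ with constant $w(x)$. By Gaussian concentration \cite{le}, its deviation from its mean has $L^{r'}$-norm at most a constant times $\sqrt{r'}\,w(x)$. Hence
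\[
\|f^\flat\|_{[r']}\le\delta^{1/r'}\|\sigma\|_{2,q}+C'\|F\|_w .
\]
Insert this in \eqref{gau} and recall that $2C_r=\rho/4$. We get $\|\chi_{m_0}\sigma\|_{2,q}\le\frac12\|\sigma\|_{2,q}+C''\|F\|_w$. As $\|\sigma\|_{2,q}=\|F\|_{(2)}$, the lemma follows. \eop

\noindent\textbf{Proof of Lemma \ref{Lmain}} Recall that $q\le2$. Let $\varepsilon>0$, let $m$ be large, and let $F$ be any finite family in $\ell^{2,q}$. By \eqref{star} with $r=2$ and the Hahn--Banach theorem,
\[
\chi_mPF=F_1+F_2,\qquad\|F_1\|_{(2)}\le C_2\|F\|_{[2]},\qquad\|F_2\|_{[2]}\le\varepsilon\|F\|_{[2]} .
\]
We may assume that $F_1=\chi_mF_1$. For large $m$, Lemma \ref{Lgauss} and \eqref{far} give
\[
\|PF_1\|_{[2]}\le\|PF_1\|_{(2)}\le CM\|F_1\|_w+\varepsilon\|F_1\|_{(2)} .
\]
Also $\|F_1\|_w\le M\|F\|_w+\varepsilon\|F\|_{[2]}$. Consequently there is $C_0$ such that, for every $\varepsilon>0$ and a suitable $m$, the operator $Q=P\chi_mP$ satisfies
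\begin{equation}\label{summ}
\sum_i\|Qf_i\|_{2,q}^2\le C_0^2\sum_x\sup_{g\in\mathbb B}\sum_i|\langle f_i(x),g\rangle|^2+\varepsilon^2\sum_i\|f_i\|_{2,q}^2 .
\end{equation}
Here $\mathbb B$ is the unit ball of $\ell^{q'}$, with the weak topology.

We now use Pietsch's separation argument \cite[Chapter 2]{djt}. The sequences $\mu=(\mu_x)$ of probability measures on $\mathbb B$ form a compact convex set. For finitely supported $f$, let
\[
\Phi_f(\mu)=\|Qf\|_{2,q}^2-\varepsilon^2\|f\|_{2,q}^2-C_0^2\sum_x\int|\langle f(x),g\rangle|^2\,d\mu_x(g).
\]
The finite sums of these functions form a convex cone of continuous affine functions. By \eqref{summ}, each member has a nonpositive minimum. By the minimax theorem, one $\mu$ makes all of them nonpositive. Let $U_x:\ell^q\to L^2(\mu_x)$ be the map $v\mapsto\langle v,\cdot\rangle$. Then
\begin{equation}\label{pietsch}
\|Qf\|_{2,q}^2\le C_0^2\sum_x\|U_xf(x)\|^2+\varepsilon^2\|f\|_{2,q}^2,\qquad f\in\ell^{2,q}.
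\end{equation}

Let $(e_i)$ be orthonormal in $L^2(\mu_x)$. Since $q'\ge2$, Bessel's and Jensen's inequalities give
\[
\sum_i\|U_x^*e_i\|_{q'}^{q'}\le\sum_y\Big(\int|g(y)|^2\,d\mu_x(g)\Big)^{q'/2}\le1 .
\]
Choose a maximal orthonormal system with $\|U_x^*e_i\|_{q'}>\varepsilon/C_0$. It has at most $(C_0/\varepsilon)^{q'}$ elements, and $U_x^*$ has norm at most $\varepsilon/C_0$ on its orthogonal complement. By Lemma \ref{Lclass}(iii), there is a projection $\Pi_x$ on $\ell^q$ whose adjoint fixes the vectors $U_x^*e_i$, with $\|\Pi_x\|\le2$ and rank bounded independently of $x$. Then $\|U_x(I-\Pi_x)\|\le3\varepsilon/C_0$.

Put $\Pi=\bigoplus_x\Pi_x$. By \eqref{pietsch}, $Q(I-\Pi)$ has norm at most $5\varepsilon$ on $\ell^{2,q}$. Its norm is at most $3M^2$ for every other time exponent. By interpolation, its norm on $\ell^{p,q}$ is less than $1/M$ if $\varepsilon$ is small. Now
\[
P=P(I-\chi_m)P+Q\Pi+Q(I-\Pi).
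\]
The first term factors through a finite sum of copies of $\ell^q$, hence through $\ell^q$. The second factors through an $\ell^p$-sum of spaces of bounded dimension, hence through $\ell^p$. The lemma follows from \eqref{neu}. \eop

\noindent\textbf{Proof of Theorem \ref{T1}} If the matrix $P$ has finite rank, take $\Lambda$ finite. Otherwise every infinite model set works for $p=q$, by Lemma \ref{Lclass}(i). So let $p\ne q$.

If $\kappa_3>0$, then $\ell^p(\ell^q)\preceq V\preceq\ell^p(\ell^q)$, and Lemma \ref{Lclass}(i) gives $V\cong\ell^p(\ell^q)$.

Let $\kappa_3=0$. Put $Y=Z$ if $\kappa_4>0$, and $Y=\ell^p$ if $\kappa_4=0$. By Lemmas \ref{Leasy} and \ref{Lmain}, $V\preceq\ell^q\oplus Y$. Every infinite dimensional closed subspace of $Z$ contains $\ell^p$, so Lemma \ref{Lclass}(ii) applies. It gives $V\cong V_1\oplus V_2$ with $V_1\preceq\ell^q$ and $V_2\preceq Y$.

By Lemma \ref{Leasy}(ii), $V_1\cong\ell^q$ if $\kappa_2>0$, and $V_1$ is finite dimensional otherwise. If $\kappa_4>0$, then $Z\preceq V$, and so
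\[
V\cong V\oplus Z\cong V_1\oplus(V_2\oplus Z)\cong V_1\oplus Z .
\]
If $\kappa_4=0$, then by Lemma \ref{Leasy}(i), $V_2\cong\ell^p$ if $\kappa_1>0$, and $V_2$ is finite dimensional otherwise. Finite dimensional summands are absorbed by $\ell^p$, $\ell^q$ and $Z$.

In every case $V\cong\ell^{p,q}(\Lambda)$ for a model set $\Lambda$ that is determined by which of the $\kappa_i$ vanish. This does not depend on the exponents. \eop

\section{Common bases for all exponents}

In this last section, we ask whether the basis itself can be chosen independently of $(p,q)$. The answer is positive under the tail condition \eqref{tail}.

\begin{Tm}\label{T2}
Suppose that $K$ satisfies \eqref{schur}, \eqref{cont} and \eqref{tail}. There are a model set $\Lambda$, biorthogonal families $\{\phi_\lambda\}_{\lambda\in\Lambda}$ and $\{\psi_\lambda\}_{\lambda\in\Lambda}$, and a constant $C$ with the following properties.
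\begin{enumerate}
\item[(i)] For all $1\le p,q\le\infty$,
\[
V^{p,q}=\Big\{\sum_\lambda c(\lambda)\phi_\lambda:\ c\in\ell^{p,q}(\Lambda)\Big\}.
\]
The series converge absolutely almost everywhere, and unconditionally in norm if $p,q<\infty$.
\item[(ii)] If $f=\sum_\lambda c(\lambda)\phi_\lambda$ with $c\in\ell^{p,q}(\Lambda)$, then $c(\lambda)=\langle f,\psi_\lambda\rangle$ and $C^{-1}\|c\|_{p,q}\le\|f\|_{p,q}\le C\|c\|_{p,q}$.
\item[(iii)] If $T\ne0$ commutes with integer translations, then $\Lambda=\N\times\N$.
\item[(iv)] If $\Lambda=\N\times\N$ and $T$ is self-adjoint, then $\{\phi_\lambda\}$ can be chosen orthonormal.
\end{enumerate}
\end{Tm}

We carry out the decomposition method with matrices. Until the end of the proof, all matrices have finite $\W$-norm, and they may be rectangular. For idempotents, write $P\sim P'$ if $P=BA$ and $P'=AB$ for some $A,B$. Write $P\precsim P'$ if $P=BP'A$. In the latter case $E=P'APBP'$ is an idempotent equivalent to $P$, and $P'\sim P\oplus(P'-E)$. The summands of a direct sum are placed at different times.

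We denote the identity matrix on $\Lambda$ by $1_\Lambda$. If an injection between index sets links each time on either side with at most $k$ times on the other, then its matrix has norm at most $k$. In particular, $1_\Lambda\oplus1_\Lambda\sim1_\Lambda$ for every infinite model set.

\begin{Lm}\label{Lswindle}
If $\Lambda$ is an infinite model set and $1_\Lambda\precsim P\precsim1_\Lambda$, then $P\sim1_\Lambda$.
\end{Lm}
\textbf{Proof} The first relation gives $P\sim P\oplus1_\Lambda$. By the second, it remains to prove that
\begin{equation}\label{absorb}
E\oplus1_\Lambda\sim1_\Lambda\qquad\text{for every idempotent $E$ on }\Lambda .
\end{equation}
Let $\Lambda$ be $\Lambda_t$, $\Lambda_f$ or $\N\times\N$, and let $A^\infty$ denote the sum of countably many copies of $A$, placed at different times. For $\Lambda=\Lambda_s$, place the copies at the same times and at different positions. In both cases $\|A^\infty\|_\W=\|A\|_\W$ and $1_\Lambda^\infty\sim1_\Lambda$. Hence
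\[
1_\Lambda\sim E^\infty\oplus(1_\Lambda-E)^\infty\sim E\oplus E^\infty\oplus(1_\Lambda-E)^\infty\sim E\oplus1_\Lambda .
\]

Now let $\Lambda=\Lambda_1\sqcup\Lambda_2$, where $\Lambda_1=\Lambda_s$ and $\Lambda_2$ is $\Lambda_t$ or $\Lambda_f$. We use the continuity and the six-term exact sequence of $K$-theory for complex Banach algebras \cite{bl}. Let $\mathcal A,\mathcal A_1,\mathcal A_2$ be the algebras of matrices on $\Lambda,\Lambda_1,\Lambda_2$. Let $\mathcal K,\mathcal K_1,\mathcal K_2$ be the closures of the finitely supported matrices in them. These are ideals, since all rows and columns are summable. As limits of full matrix algebras they have $K_1=0$, and their $K_0$-groups are generated by a diagonal matrix unit.

The blocks of a matrix that link $\Lambda_1$ with the fibres of $\Lambda_2$ have summable norms, and each has finitely many rows or finitely many columns. So the off-diagonal corners of $\mathcal A$ lie in $\mathcal K$, and
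\[
\mathcal A/\mathcal K\cong\mathcal A_1/\mathcal K_1\oplus\mathcal A_2/\mathcal K_2 .
\]
The cases already treated give $K_0(\mathcal A_i)=0$. The exact sequence $K_0(\mathcal A_i)\to K_0(\mathcal A_i/\mathcal K_i)\to K_1(\mathcal K_i)$ then gives $K_0(\mathcal A/\mathcal K)=0$. So $K_0(\mathcal A)$ is generated by the class of a matrix unit. This class comes from $K_0(\mathcal A_1)$ and is therefore zero. Thus $K_0(\mathcal A)=0$, which means that $E\oplus1_\Lambda^{\oplus k}\sim1_\Lambda^{\oplus k}$ for some $k$. This is \eqref{absorb}. \eop

\noindent\textbf{Proof of Theorem \ref{T2}} Let $P\ne0$ be the matrix on $\Z^{d+1}$ from Lemma \ref{Ldisc}, and put $M=\|P\|_\W$. We measure distances in the maximum norm. Let $P_R$ be the part of $P$ within distance $R$ of the diagonal. Choose $R$ and then $c>0$ so that
\[
\|P-P_R\|_\W<\frac1{4M},\qquad c(2R+1)^{d+1}<\frac1{4M}.
\]
Let $S$ be the set of points $z$ for which there is a point $\pi(z)$ with $|z-\pi(z)|\le R$ and $|P(z,\pi(z))|\ge c$. Then $\|(I-1_S)P\|_\W<1/(2M)$, so $\|P-P1_SP\|_\W<1/2$. A Neumann series gives $P\precsim1_S$.

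Conversely, let $S'\subset S$ be $R'$-separated, with $R'>2R+1$. The matrix $B$ defined by $Be_z=P(z,\pi(z))^{-1}e_{\pi(z)}$, $z\in S'$, has norm at most $(2R+1)/c$. It satisfies
\[
1_{S'}PB=1_{S'}+1_{S'}(P-P_{R'-R-1})B .
\]
For large $R'$ the right side is invertible, and so $1_{S'}\precsim P$.

If $S$ is finite, then $P$ has finite rank, and it is equivalent to a finite identity matrix because its rows and columns are summable. If $S$ has infinitely many infinite fibres, let $\Lambda=\N\times\N$. In the remaining cases, build $\Lambda$ as follows. Include $\Lambda_s$ if $S$ has an infinite fibre. If $S$ has infinitely many nonempty finite fibres, include $\Lambda_t$ when their sizes are bounded and $\Lambda_f$ when they are not.

For infinite $S$, there is then an injection of $S$ into $\Lambda$ that links each time with boundedly many times. So $P\precsim1_S\precsim1_\Lambda$. Every fibre of $S$ with $n$ points has an $R'$-separated subset with at least $n(2R')^{-d}$ points. Selecting suitable fibres at times at least $R'$ apart, we obtain an $R'$-separated set $S'\subset S$ with the same fibre sizes as $\Lambda$. So $1_\Lambda\precsim P$.

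By Lemma \ref{Lswindle}, $P=UW$ and $WU=1_\Lambda$ for some matrices $U,W$. In the notation of the proof of Lemma \ref{Ldisc}, $HJU$ maps $\ell^{p,q}(\Lambda)$ isomorphically onto $V^{p,q}$, with inverse $WJ^*H$ and with uniform bounds. Put $\phi_\lambda=HJUe_\lambda$, and let $\psi_\lambda$ represent the functional $f\mapsto(WJ^*Hf)(\lambda)$. Since $\sum_\lambda|c(\lambda)\phi_\lambda|\le|H|J|U||c|$, we obtain (i) and (ii).

In case (iii), the set $S$ is nonempty and periodic, so it has infinitely many infinite fibres.

In case (iv), $P(z,z)=\|Pe_z\|_2^2\ge c^2$ on $S$. Let $X$ have the columns $P(z,z)^{-1/2}Pe_z$, $z\in S'$. For large $R'$ we have $\|X^*X-1_{S'}\|_\W<1$. Then $X(X^*X)^{-1/2}$, defined by the binomial series, has finite $\W$-norm and maps $\ell^2(S')$ isometrically into $P\ell^2$. Both $S'$ and $\Z\times\Z^d$ are relabellings of $\N\times\N$. Use this isometry in the proof of Lemma \ref{Lswindle}, with $E=P$. All idempotents that occur are then self-adjoint, and all equivalences are given by partial isometries. So $W=U^*$, and $\{\phi_\lambda\}$ is orthonormal. \eop

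\begin{exam}
Let $\varphi_1,\dots,\varphi_n$ be continuous functions in the Wiener amalgam space $W(L^1)(\R^{d+1})$ whose integer translates form a Parseval frame for their nonzero closed span. The kernel
\[
K(z,w)=\sum_{i=1}^n\sum_{k\in\Z^{d+1}}\varphi_i(z-k)\overline{\varphi_i(w-k)}
\]
satisfies \eqref{schur} and \eqref{cont} by the estimates of \cite[Example 2.1]{js}. It satisfies \eqref{tail} because the generators are limits of compactly supported ones. The associated vector bundle over the torus can be nontrivial, as in \cite{mppt}, and then no generators in $W(L^1)$ give a Riesz basis of translates. Nevertheless, by Theorem \ref{T2}, $V^{2,2}$ has an orthonormal basis that is an $\ell^{p,q}$-stable basis of every $V^{p,q}$.
\end{exam}

We finally show that Theorem \ref{T2} fails without \eqref{tail}, even if arbitrary weights on the coefficients are allowed.

\begin{Tm}\label{T3}
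There is a smooth idempotent kernel $K$ satisfying \eqref{schur} and \eqref{cont} such that no unconditional basis of $V^{1,1}$ is a Schauder basis of both $V^{2,1}$ and $V^{2,2}$.
\end{Tm}
\textbf{Proof} By Lemma \ref{Ldisc}(ii), it suffices to construct a matrix $P$. Its range will be a sum of Besov-type spaces on discrete cubes, with time in the role of the scale.

\emph{Step 1: the matrix.} On $\{-1,1\}^n$ with counting measure, let $\Delta$ multiply each Walsh function by its degree. Put $R_{-1}=0$ and, for $l\ge0$,
\[
R_l=(I+16^{-l}\Delta)^{-1},\qquad D_l=R_l-R_{l-1},\qquad S_l=R_l+R_{l-1}.
\]
As $-\Delta$ generates the random walk on the cube, each $R_l$, $l\ge0$, is a symmetric stochastic matrix. The identity $(I-R_l)R_k=16^{k-l}R_l(I-R_k)$ gives
\[
\|D_lS_k\|_{\W^0}\le C\min(1,16^{k-l}),
\]
uniformly in $n$. Moreover $\sum_lS_lD_l=\lim_lR_l^2=I$.

The times are the triples $(n,l,a)$ with $n\ge1$, $l\ge0$ and $1\le a\le2^l$. We call $n$ the \emph{block} and $l$ the \emph{level}. The fibre at such a time is $\{-1,1\}^n$. For a sequence $g=(g_n)$ of functions on the cubes, and for a time-space vector $f$, put
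\[
(Ag)(n,l,a)=4^lD_lg_n,\qquad(Bf)_n=\sum_{k,b}8^{-k}S_kf(n,k,b).
\]
Then $BA=I$, so $P=AB$ is idempotent. Its entry between the times $(n,l,a)$ and $(n,k,b)$ is $4^l8^{-k}D_lS_k$. The row sums and column sums in \eqref{schur} are at most
\[
C\sum_k4^{l-k}\min(1,16^{k-l})\qquad\text{and}\qquad C\sum_l8^{l-k}\min(1,16^{k-l}).
\]
Both are bounded, so $\|P\|_\W<\infty$.

Suppose that $(\phi_j)$ is an unconditional basis of $P\ell^{1,1}$ and a Schauder basis of $P\ell^{2,1}$ and of $P\ell^{2,2}$. Normalize it by $\|\phi_j\|_{1,1}=1$. The three spaces are continuously nested, so their coefficient functionals agree. Let $\psi_j$ represent the $j$-th functional composed with $P$. Write $\|\cdot\|_2$ for $\|\cdot\|_{2,2}$. By Lemma \ref{Lclass}(iv) and the uniform boundedness of basis projections,
\begin{equation}\label{three}
\sup_z\sum_j|\psi_j(z)|\le C,\qquad\|\phi_j\|_{2,1}\|\psi_j\|_{2,\infty}\le C,\qquad\|\phi_j\|_2\|\psi_j\|_2\le C .
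\end{equation}
For $\varepsilon>0$, put $\mathcal J=\{j:\|\phi_j\|_{2,1}\ge\varepsilon\}$. Put also $\mu_j=\|\phi_j\|_2^{-2}\ge1$.

\emph{Step 2: each interval $[\mu,2\mu)$ contains $\mu_j$ for at most $C_\varepsilon$ indices $j\in\mathcal J$.} Let $j\in\mathcal J$. We remove three parts of $\phi_j$, each of which contributes at most $1/4$ to $\langle\phi_j,\psi_j\rangle=1$. The parameters $l_0$, $D$ and $\Gamma$ below do not depend on $j$.

First, the columns of $P$ do not depend on $b$, so $\psi_j$ is the same at the $2^l$ times of level $l$ in a block. By \eqref{three}, $|\psi_j|\le C2^{-l/2}/\varepsilon$ at these times. So for large $l_0$, the levels $l>l_0$ contribute at most $1/4$.

Second, $\phi_j=AB\phi_j$, the operator $B$ is bounded on $\ell^2$, and $D_l$ has $\ell^2$-norm at most $16^l/D$ on Walsh degrees greater than $D$. So for large $D$, the part of $\phi_j$ with level at most $l_0$ and degree greater than $D$ has $\ell^2$-norm at most $\|\phi_j\|_2/(4C)$. By \eqref{three}, it contributes at most $1/4$.

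Third, let $L$ be the orthogonal projection onto degrees at most $D$ in each fibre. Bonami's inequality \cite{bo} states that $L$ has norm at most $3^{D/2}$ from $L^{4/3}$ to $L^2$ for the uniform probability measure. For counting measure on $\{-1,1\}^n$, this gives
\[
\|Lv\|_2^2\le3^D2^{-n/2}\|v\|_{4/3}^2\le3^D2^{-n/2}\|v\|_1\|v\|_2 .
\]
Sum this over the times in the blocks with $2^n>\Gamma\mu_j$. The part of $L\phi_j$ in these blocks has squared norm at most $3^D\Gamma^{-1/2}\|\phi_j\|_2^2$. For large $\Gamma$, its restriction to the levels $l\le l_0$ contributes at most $1/4$.

Let $\Omega(\mu)$ be the set of points with $l\le l_0$ and $2^n\le\Gamma\mu$. It has at most $2^{l_0+2}\Gamma\mu$ elements. What remains of $\phi_j$ is supported in $\Omega(\mu_j)$ and has norm at most $\|\phi_j\|_2$. Hence $\|1_{\Omega(\mu_j)}\psi_j\|_2^2\ge\mu_j/16$. By \eqref{three},
\[
\frac\mu{16}\,\#\{j\in\mathcal J:\mu\le\mu_j<2\mu\}\le\sum_{z\in\Omega(2\mu)}\sum_j|\psi_j(z)|^2\le C^22^{l_0+3}\Gamma\mu .
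\]
This proves the claim of Step 2.

\emph{Step 3: the contradiction.} Let $w_1,\dots,w_n$ be the coordinate functions on $\{-1,1\}^n$. Put $f_i=A(2^{-n}w_i)$ in block $n$. Let $g_i$ equal $2w_i$ at the time $(n,0,1)$ and vanish elsewhere. We have $D_lw_i=d_lw_i$, with $d_0=1/2$ and $0\le d_l\le16^{1-l}$. So the families $(f_i)$ and $(g_i)$ are each orthogonal, $\langle f_i,g_i\rangle=1$, and
\[
\|f_i\|_{1,1}\le C,\qquad\|f_i\|_2\le C2^{-n/2},\qquad\|g_i\|_{2,\infty}=2,\qquad\|g_i\|_2=2^{n/2+1}.
\]
Expanding each $f_i$ in the basis gives
\[
n=\sum_j\tau_j,\qquad\tau_j=\sum_{i=1}^n\langle f_i,\psi_j\rangle\langle\phi_j,g_i\rangle .
\]
For $j\notin\mathcal J$ we have $|\langle\phi_j,g_i\rangle|\le2\varepsilon$, while $\sum_j|\langle f_i,\psi_j\rangle|\le C$ by \eqref{three}. Fix $\varepsilon$, independently of $n$, so that $\sum_{j\notin\mathcal J}|\tau_j|\le n/2$.

For every $j$, Bessel's inequality and \eqref{three} give $|\tau_j|\le C$. In addition,
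\[
|\langle f_i,\psi_j\rangle|\le C\min\big(1,2^{-n/2}\mu_j^{1/2}\big),\qquad
|\langle\phi_j,g_i\rangle|\le2\min\big(1,2^{n/2}\mu_j^{-1/2}\big).
\]
So $|\tau_j|\le C\min(1,n2^{-|k-n|/2})$ when $2^k\le\mu_j<2^{k+1}$. By Step 2,
\[
\frac n2\le\sum_{j\in\mathcal J}|\tau_j|\le CC_\varepsilon\sum_{k\ge0}\min\big(1,n2^{-|k-n|/2}\big)=O(\log n).
\]
This is impossible for large $n$. \eop

\end{document}
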